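# Minimax bounds for selecting a smooth simulator by likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice, under the log-contrast, of a scalar simulator $h(\mathbf X)$ from $n$ experimental data and $m$ simulations. The input is uniform on $[0,1]^d$, the data density lies in a ball of $L_2$, and the candidates lie in a Hölder ball of order $\alpha$ and have output densities bounded below. Critical points are allowed. For large enough balls and a small enough density floor, the minimax excess risk over arbitrary finite families has order
$$n^{-(\alpha-d)/(\alpha+d)}+m^{-(\alpha-d)/(2d)}\qquad\text{if } d<\alpha<3d,$$
and the first term becomes $n^{-1/2}$ if $\alpha>3d$. An experimental error of order $n^{-1/2}$, uniform in the family, is therefore possible above $\alpha=3d$ and impossible below. For $d<\alpha<3d$, choosing among $K$ known simulators costs $(\log K)^{(3d-\alpha)/(4d)}n^{-1/2}$, until this reaches the first term above. At $\alpha=3d$ our bounds differ by a logarithm.

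## Introduction

One observes a sample $Y_1,\dots,Y_n$ and looks for the member of a family of simulators whose output best reproduces its law. Rachdi, Fort and Klein [12] treat this as M-estimation with two sources of data. A notable feature of their oracle inequalities is that the experimental part of the residual is a constant times $n^{-1/2}$, with a constant that does not depend on the family.

For the log-contrast, this constant depends on a kernel bandwidth, and the resulting bias is controlled by assuming that the output densities have two derivatives [12, §3.2]. Smoothness of a simulator does not give this, because its critical points produce singularities in the density. The Hölder smoothness $\alpha$ of the simulator appears separately, in the study of the mean, through the condition $d<2\alpha$ [12, §3.4.2].

We ask how good an oracle inequality for the log-contrast can be when only the simulators are smooth. We keep the two other assumptions of [12, §3.1]: the output densities are bounded below and the data density is square integrable. A family-free experimental term of order $n^{-1/2}$ then exists for $\alpha>3d$. For $\alpha<3d$ no procedure achieves it, even with exact knowledge of the simulators. For $\alpha>d$, $\alpha\ne3d$, we find the minimax residual and the optimal order of the selection penalty, without logarithmic losses.

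The closest results that we know of avoid critical points in various ways. Gach and Pötscher [8] work with smooth densities. Ditkowski, Fibich and Sagiv [5] obtain rates for the output density of a surrogate under a lower bound on the gradient. Kosov and Zhukova [10] study polynomial maps. Bounds for possibly degenerate generators use weak distances [13] or add noise to the output [3].

Our main tool is an exponential stability inequality for output log-densities. Its exponent $1-d/\alpha$ is that of Yomdin's quantitative Sard theorem [17], from which we also take the idea of applying tame geometry to local Taylor polynomials. That theorem measures the set of near-critical values, whereas we need the relative error of the density. Our lower bounds use functions of Whitney's type [16], built as sums of Cantor functions as in [9].

Section 1 describes the framework and Section 2 gives the minimax residual. Section 3 states the two analytic results behind it. Section 4 treats model selection, and Section 5 contains the proofs.

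## 1 General setting

### 1.1 The model

Let $\mathbf X$ be uniform on $\mathcal X=[0,1]^d$. Fix $\alpha,L>0$ and $0<\eta<1$, and let $D$ be the largest integer smaller than $\alpha$. Let $\mathbb H$ be the set of functions $h:\mathcal X\to[0,1]$ such that
$$\max_{|\nu|\le D}\|\partial^\nu h\|_\infty+\max_{|\nu|=D}\sup_{x\ne x'}\frac{|\partial^\nu h(x)-\partial^\nu h(x')|}{|x-x'|^{\alpha-D}}\le L .$$
Write $\rho_h$ for the density of the absolutely continuous part of the law of $h(\mathbf X)$, and put
$$\ell_h=\log(\rho_h\vee\eta).$$
The admissible simulators form the set $\mathbb H_\eta$ of those $h\in\mathbb H$ whose output law is absolutely continuous, with $\rho_h\ge\eta$ a.e. on $[0,1]$.

The data $Y_1,\dots,Y_n$ are i.i.d. on $[0,1]$, with law $\mathbb Q$ and empirical measure $\mathbb Q_n$. Their density $f$ satisfies $\|f\|_q\le B$, where $1<q\le\infty$. The case of [12] is $q=2$. Define $p$ by $1/p+1/q=1$, and set
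$$\kappa=\frac1p\Big(\frac\alpha d-1\Big)_+ .$$
The letters $c,C$ denote positive constants depending only on $d,\alpha,L,\eta,q,B$. The next assumption is used only for lower bounds.

**Assumption 1.1.** We have $L\ge L_0$, $\eta\le\eta_0$ and $B\ge5$, where $L_0,\eta_0$ are given by Proposition 3.1.

### 1.2 Model performance

The risk of $h\in\mathbb H_\eta$ is $\mathcal R(h)=-\mathbb Q\ell_h$. It equals $KL(f,\rho_h)$ up to a term that depends only on $f$.

Consider a finite family $(h_\theta)_{\theta\in\Theta}$ in $\mathbb H_\eta$. As in [12], a procedure $\widehat\theta$ sees the $Y_i$, independent copies $\mathbf X_1,\dots,\mathbf X_m$ of $\mathbf X$, and all the values $h_\theta(\mathbf X_j)$.

**Definition 1.1. Minimax residual.**
$$\mathfrak M(n,m)=\sup_{\Theta\text{ finite}}\ \inf_{\widehat\theta}\ \sup_{f,\,(h_\theta)}\Big(\mathbb E\,\mathcal R(h_{\widehat\theta})-\min_{\theta\in\Theta}\mathcal R(h_\theta)\Big).$$

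## 2 Inverse problem

We first describe the procedure, for $\alpha>d$. By [15, Theorem 2.7.1], the set $\mathbb H$ has sup-norm nets $\mathcal N_j\subset\mathbb H$ of radius $2^{-j\alpha}$, with $\log\#\mathcal N_j\le C2^{jd}$. We take $\mathcal N_0=\{g_0\}$ and write $\pi_j$ for a nearest-point map onto $\mathcal N_j$. Let $J_n$ be the smallest integer with $2^{J_nd}\ge n^{1/(1+\kappa)}$.

For each $\theta$, let $g_\theta$ be the first element of $\mathcal N_{J_n}$ lying within $2^{-J_n\alpha}$ of some function of $\mathbb H$ that agrees with $h_\theta$ at $\mathbf X_1,\dots,\mathbf X_m$. Choose
$$\widehat\theta\in\operatorname*{Argmin}_{\theta\in\Theta}\ \big(-\mathbb Q_n\ell_{g_\theta}\big). \tag{1}$$

### 2.1 Main result

**Theorem 2.1. Minimax residual for parameter estimation.** *For $n,m\ge1$, put*
$$r(n,m)=n^{-1/2}+n^{-\kappa/(1+\kappa)}+m^{-\kappa}.$$

*(a) If $\alpha>d$ and $\kappa\neq1$, procedure (1) gives $\mathfrak M(n,m)\le C\,r(n,m)$. If $\kappa=1$, it gives $\mathfrak M(n,m)\le C(n^{-1/2}\log(2n)+m^{-1})$.*

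*(b) If $\alpha\ne d$ and Assumption 1.1 holds, then $\mathfrak M(n,m)\ge c\,r(n,m)$. The terms in $n$ remain when the simulators are known exactly.*

### 2.2 Some comments

**Example 2.1.** For $q=2$, under Assumption 1.1, the orders are as follows.

| Smoothness | Order of $\mathfrak M(n,m)$ |
|---|---|
| $\alpha<d$ | $1$ |
| $d<\alpha<3d$ | $n^{-(\alpha-d)/(\alpha+d)}+m^{-(\alpha-d)/(2d)}$ |
| $\alpha>3d$ | $n^{-1/2}+m^{-(\alpha-d)/(2d)}$ |

For general $q$, the threshold for the rate $n^{-1/2}$ is $\alpha=(1+p)d$. It is $2d$ for bounded data densities.

**Remark 2.1.** The residual in [12, Theorem 2.1] contains bandwidth-dependent constants and a bias factor. Take $q=2$ and $\alpha<3d$. By part (b), no choice of kernel, bandwidth or $m$, and no other procedure, gives a residual $Cn^{-1/2}$ valid for all families. This includes $\alpha=d$ for $L$ large, because a Hölder ball of order $2d$ lies in one of order $d$.

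**Remark 2.2.** When $0<\kappa<1$, a budget $m$ of order $n^{1/(1+\kappa)}$, smaller than $n$, already gives the best order. Unlike the procedure of [12], however, (1) uses the input law and the values of $\alpha,L,\eta,q$. We make no claim about its computational cost. We do not determine the exact order when $\alpha=d$ or $\kappa=1$.

## 3 About the exponent in Theorem 2.1

### 3.1 Stability of log-densities

**Theorem 3.1.** *Let $\alpha>d$. There are $s_0,C>0$, depending only on $d,\alpha,L,\eta$, such that for all $g,h\in\mathbb H$,*
$$\int_0^1\big(e^{s_0|\ell_g-\ell_h|}-1\big)\,dy\le C\,\|g-h\|_2^{\,1-d/\alpha}.$$

With $N$ bits one describes a simulator to precision of order $N^{-\alpha/d}$. By Theorem 3.1 and Lemma 5.4 below, the error in its log-density then has first and second moments at most $CN^{-\kappa}$ under $\mathbb Q$. The exponential form of the inequality is what removes logarithms from the rates.

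### 3.2 Extremal models

**Proposition 3.1.** *Let $\alpha\ne d$. There are $L_0,\eta_0,c_0>0$, depending only on $d,\alpha$, with the following property. Suppose $L\ge L_0$ and $\eta\le\eta_0$. For an integer $J\ge1$, put*
$$N=2^{Jd},\qquad \varepsilon=\tfrac12N^{-\max(1,\alpha/d)}.$$
*There are $N$ disjoint boxes $Q\subset\mathcal X$ of equal volume, $2N$ disjoint intervals $I_Q^\pm\subset(0,3/4)$ of length $\varepsilon/2$, and simulators $h^\sigma\in\mathbb H_\eta$, $\sigma\in\{\pm1\}^N$, such that:*

*(i) $h^\sigma$ does not depend on $\sigma$ outside the boxes, and on $Q$ it depends only on $\sigma_Q$;*

*(ii) $\ell_{h^\sigma}=\ell^0+\sum_Qw_Q^{\sigma_Q}$, where $\ell^0$ is fixed and $w_Q^\pm\ge0$ vanishes outside $I_Q^\pm$;*

*(iii) at least $N/2$ boxes, called useful, satisfy $a_Q^\pm:=\int w_Q^\pm\ge c_0\varepsilon$ for both signs.*

## 4 Model selection

Let $h_1,h_2,\dots$ be a finite or infinite list of known simulators in $\mathbb H_\eta$, and put
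$$\Lambda_k=\min\big(\log(k+1),\,n^{1/(1+\kappa)}\big).$$
Suppose $\alpha>d$. If $k\le\exp(2^{J_nd})$, let $\widetilde h_k=h_k$ and let $j(k)$ be the smallest $j\ge0$ with $k\le\exp(2^{jd})$. Otherwise let $\widetilde h_k=\pi_{J_n}h_k$ and $j(k)=J_n$. For a large enough constant $C_1$, define
$$\operatorname{pen}(k)=\frac{C_1}{\sqrt n}\sum_{j=0}^{j(k)}2^{jd(1-\kappa)/2},\qquad 
\widehat k\in\operatorname*{Argmin}_k\big(-\mathbb Q_n\ell_{\widetilde h_k}+\operatorname{pen}(k)\big).$$
The criterion takes finitely many values, so its minimum is attained. The penalty has order $\Lambda_k^{(1-\kappa)_+/2}n^{-1/2}$ if $\kappa\ne1$, and order $\log(2+\Lambda_k)\,n^{-1/2}$ if $\kappa=1$.

**Theorem 4.1. Oracle inequality and lower bound for model selection.**

*(a) If $\alpha>d$, then for every list and every density with $\|f\|_q\le B$,*
$$\mathbb E\,\mathcal R(h_{\widehat k})\le\inf_k\big(\mathcal R(h_k)+2\operatorname{pen}(k)\big)+\frac C{\sqrt n}.$$

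*(b) Let $\alpha\ne d$ and let Assumption 1.1 hold. For all $n\ge1$ and $K\ge2$, there are $h_1,\dots,h_K\in\mathbb H_\eta$ such that every selection rule $\widehat k$ satisfies*
$$\sup_f\Big(\mathbb E\,\mathcal R(h_{\widehat k})-\min_{k\le K}\mathcal R(h_k)\Big)\ge c\,\frac{\Lambda_K^{(1-\kappa)_+/2}}{\sqrt n}.$$

**Remark 4.1.** For $\alpha>d$ and $\kappa\ne1$ the two bounds match. In particular, no nondecreasing penalty of smaller order can replace $\operatorname{pen}$. As $\kappa$ goes from $0$ to $1$, the usual price $\sqrt{\log K}$ of selection is reduced to $(\log K)^{(1-\kappa)/2}$. For $\kappa>1$ it disappears.

## 5 Proofs

In Sections 5.1–5.3 we assume $\alpha>d$, so that $D\ge1$. For a function $w$ on a cube $Q$, let $\nu_{w,Q}$ be the image under $w$ of Lebesgue measure on $Q$, not normalized. Let $\rho_{w,Q}$ be the density of its absolutely continuous part.

If $P$ is the Taylor polynomial of degree $D$ of $h\in\mathbb H$ at the centre of a cube of side $\delta$, then on this cube
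$$\|h-P\|_\infty+\delta\|\nabla(h-P)\|_\infty\le C\delta^\alpha. \tag{2}$$
For nonzero polynomials of degree at most $D$ on a cube $Q$ of side $\delta$, we use the equivalence of norms, Markov's inequality $\|\nabla P\|_\infty\le C\|P\|_\infty/\delta$, and the Remez inequality [2]:
$$|\{x\in Q:|P(x)|\le t\|P\|_\infty\}|\le Ct^{1/D}|Q|. \tag{3}$$

### 5.1 Preliminary lemmas

We need three published facts.

- For a semialgebraic family of subsets of a fixed cube, the volume is a function of the parameter definable in $\mathbb R_{\mathrm{an},\exp}$ [4].
- This structure is o-minimal [7].
- In an o-minimal structure, each member of a definable family of functions of one variable is $C^1$ and monotone on the intervals left after removing a uniformly bounded number of points [6, Chapters 3 and 7].

**Lemma 5.1.** *Let $P$ be a nonconstant polynomial of degree at most $D$ on a cube $Q$ of side $\delta$.*

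*(i) The measure $\nu_{P,Q}$ has a density that is $C^1$ and monotone on each component of $\mathbb R\setminus Z$, for a set $Z$ of at most $C$ points.*

*(ii) Let $\tau>0$ and $Q_i=\{x\in Q:i\tau\le P(x)<(i+1)\tau\}$ for $i\in\mathbb Z$. There are Borel maps $\Phi_i:[0,1]^d\to Q$ that send the uniform law to the uniform law on $Q_i$ whenever $|Q_i|>0$, and that satisfy*
$$\sum_i|\Phi_{i+1}(u)-\Phi_i(u)|\le C\delta\quad\text{for every }u.$$

*Proof.* By scaling, take $Q=[0,1]^d$. The measure is absolutely continuous because $\nabla P\ne0$ a.e. Its distribution function is definable jointly in its argument and in the coefficients of $P$. Apply the third fact to this function and then to its derivative. This gives (i).

For (ii), use the Knothe–Rosenblatt map of the set $E=\{x\in Q:y\le P(x)<y+\tau\}$. Let $V_k(x_1,\dots,x_{k-1};t)$ be the volume of
$$\{(z_k,\dots,z_d):(x_1,\dots,x_{k-1},z_k,\dots,z_d)\in E,\ z_k\le t\}.$$
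Given $u\in[0,1]^d$, define successively
$$x_k=\min\{t\in[0,1]:V_k(x_1,\dots,x_{k-1};t)\ge u_kV_k(x_1,\dots,x_{k-1};1)\}.$$
These are conditional quantiles, so $x$ is uniform on $E$ when $u$ is uniform and $|E|>0$.

Each $x_k$ is definable jointly in $(P,\tau,u,y)$. As a function of $y$, it therefore has a bounded number of monotone pieces. Its values lie in $[0,1]$, so its total variation is at most $C$. Take $\Phi_i(u)=x$ at $y=i\tau$. □

For $0<s\le1$, put $\psi(x)=(1+x)^s-1$. On $[0,\infty)$ this function is increasing, subadditive and at most $\min(x,x^s)$.

**Lemma 5.2.** *Let $P$ have degree at most $D$ on a cube $Q$ of side $\delta$. Suppose that $g,h\in C^1(Q)$ satisfy*
$$\|w-P\|_\infty+\delta\|\nabla(w-P)\|_\infty\le\varepsilon\qquad(w=g,h).$$
*Put $S=\sup_y\nu_{P,Q}([y,y+\varepsilon])/\varepsilon$. Then, for every $b>0$,*
$$\int\psi\Big(\frac{(\rho_{g,Q}-\rho_{h,Q})_+}{\rho_{h,Q}\vee b}\Big)dy\le C_s\,\varepsilon\,(1+S/b)^{2s},$$
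*where $C_s$ depends only on $s,d,D$.*

*Proof.* Put $T=1+S/b$. Take $Z$ from Lemma 5.1, or $Z=P(Q)$ if $P$ is constant. Let
$$V=\{y:\operatorname{dist}(y,Z)>2\varepsilon\},\qquad W=\{y:\operatorname{dist}(y,Z)>\varepsilon\}.$$
We have $|V^c|\le C\varepsilon$. Since $|g-P|\le\varepsilon$, we also have $\nu_{g,Q}(V^c)\le C\varepsilon S$. By Hölder's inequality, the integral over $V^c$ is at most
$$\int_{V^c}(\rho_{g,Q}/b)^s\le C\varepsilon T^s.$$
If $P$ is constant, the integrand vanishes on $V$ and we are done.

Otherwise write $\rho=\rho_{P,Q}$. By monotonicity, $\rho\le S$ on $W$, and hence
$$\int_W\frac{|\rho'|}{b+\rho}\le C\log T. \tag{4}$$
On $V$, define the continuous function $\rho^*(y)=\max_{|z-y|\le\varepsilon}\rho(z)\le S$. We claim that
$$\int_V\frac{|\rho_{w,Q}-\rho|}{b+\rho^*}\le C\varepsilon(1+\log T)\qquad(w=g,h). \tag{5}$$

Let $\varphi$ be continuous with compact support in $V$, and suppose $|\varphi|\le1/(b+\rho^*)$. Then $|\varphi(z)|\le1/(b+\rho(y))$ whenever $y\in W$ and $|z-y|\le\varepsilon$. Fix $\tau$ and $u$, and consider the step function
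$$r_u(y)=(w-P)(\Phi_i(u)),\qquad i\tau\le y<(i+1)\tau.$$
It is bounded by $\varepsilon$. By Lemma 5.1(ii), its total variation is at most $C\varepsilon$.

The function $\Gamma(y)=\int_y^{y+r_u(y)}\varphi$ has compact support in $W$, and $|\Gamma|\le\varepsilon/(b+\rho)$. Between jumps, $\Gamma'(y)=\varphi(y+r_u(y))-\varphi(y)$. The size of its jump at $y$ is at most that of $r_u$ divided by $b+\rho(y)$. Integration by parts and (4) give
$$\Big|\int\rho(y)\big[\varphi(y+r_u(y))-\varphi(y)\big]dy\Big|\le C\varepsilon(1+\log T). \tag{6}$$

The average over $u$ of $\int\rho(y)\varphi(y+r_u(y))\,dy$ is
$$\sum_{i:|Q_i|>0}\int_{Q_i}\frac1{|Q_i|}\int_{i\tau}^{(i+1)\tau}\varphi\big(w(x)+y-P(x)\big)\rho(y)\,dy\,dx .$$
Here $|y-P(x)|\le\tau$ and $\int_{i\tau}^{(i+1)\tau}\rho=|Q_i|$. So this average tends to $\int\varphi\,d\nu_{w,Q}$ as $\tau\to0$. Thus the right side of (6) bounds $|\int\varphi\,d(\nu_{w,Q}-\nu_{P,Q})|$. Taking the supremum over $\varphi$ proves (5).

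Now put, on $V$,
$$\zeta=\frac{|\rho_{g,Q}-\rho|+|\rho_{h,Q}-\rho|+\rho^*-\rho}{b+\rho^*}.$$
At $y$, the term $(\rho^*-\rho)/(b+\rho^*)$ is at most $\int_{y-\varepsilon}^{y+\varepsilon}|\rho'|/(b+\rho)$. Hence (4) and (5) give $\int_V\zeta\le C\varepsilon(1+\log T)$.

Where $\zeta\le1/2$, we have $\rho_{h,Q}\vee b\ge(b+\rho^*)/4$, so the integrand in the lemma is at most $4\zeta$. Where $\zeta>1/2$, it is at most $(T\zeta)^s\le2T^s\zeta$. The result follows from $1+\log T\le T^s/s$. □

**Lemma 5.3.** *Let $h\in\mathbb H$ satisfy $|\nabla h|\le G$ on a cube $R\subset\mathcal X$, and let $t>0$. Then*
$$\rho_h\ge c\,t^{d-1}/G^d\quad\text{a.e. on }\ [\min_Rh+t,\ \max_Rh-t].$$

*Proof.* Suppose the interval is nonempty. Let $x_0$ and $x_1$ be points of minimum and maximum, and put $\lambda=t/(G\operatorname{diam}R)\le1/2$. The cubes $R_i=(1-\lambda)x_i+\lambda R$ lie in $R$, contain $x_i$ and have diameter $t/G$. They are translates of each other in the direction $x_1-x_0$.

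The lines in this direction that meet $R_0$ have transverse measure at least $c(t/G)^{d-1}$. On each of them, $h|_R$ is $G$-Lipschitz and takes every value of the interval. By Fubini's theorem, $\nu_{h,R}(E)\ge c(t/G)^{d-1}|E|/G$ for every Borel subset $E$ of the interval. □

**Lemma 5.4.** *Let $\mathcal W$ be a finite set of functions with $\int_0^1(e^{s_0|w|}-1)\le u$. Put $v=u^{1/p}$ and $H=\log(2\#\mathcal W)$. Then $\mathbb Q|w|\le Cv$ for $w\in\mathcal W$, and*
$$\max_{w\in\mathcal W}|(\mathbb Q_n-\mathbb Q)w|\le C\Big(\sqrt{\frac{vH}n}+\frac Hn\Big)+\Xi,$$
*where $\Xi\ge0$ and $\mathbb E\,\Xi\le C(\sqrt{v/n}+1/n)$.*

*Proof.* For $r\ge1$ and $x\ge0$, we have $(x/r)^r\le(e^{x/r}-1)^r\le e^x-1$. With $r=kp$, Hölder's inequality gives
$$\mathbb Q|w|^k\le Bv\,(kp/s_0)^k\le Bv\,k!\,(ep/s_0)^k\qquad(k\ge1).$$
By Bernstein's inequality [1, Theorem 2.10] and a union bound, the maximum exceeds $C(\sqrt{v(H+x)/n}+(H+x)/n)$ with probability at most $e^{-x}$. Integrate in $x$. □

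The last lemma is a case of the optimality of random sampling points, due to Krieg and Sonnleitner [11]. We include a short proof.

**Lemma 5.5.** *There is a random variable $\zeta_m$ with $\mathbb E\zeta_m^2\le Cm^{-2\alpha/d}$ such that $\|g-h\|_2\le\zeta_m$ whenever $g,h\in\mathbb H$ agree at $\mathbf X_1,\dots,\mathbf X_m$.*

*Proof.* Call a cube *filled* if each of its $A^d$ equal subcubes contains a sample point, where $A$ is a large fixed integer. By Markov's inequality, the supremum of a polynomial of degree $D$ on a filled cube is at most twice its largest absolute value at the sample points there. By (2), $|g-h|\le C\delta^\alpha$ on a filled cube of side $\delta$.

Let $r(x)$ be the side of the smallest filled dyadic cube containing $x$, or $1$ if there is none. Then $|g-h|\le Cr^\alpha$, and
$$\mathbb P(r(x)>2^{-i})\le A^d\exp(-m2^{-id}A^{-d}).$$
Summing over $i$ gives $\mathbb E\,r(x)^{2\alpha}\le Cm^{-2\alpha/d}$. Take $\zeta_m=C\|r^\alpha\|_2$. □

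### 5.2 Proof of Theorem 3.1

Suppose $g\neq h$, and let $j\ge0$ be the largest integer with $\|g-h\|_2\le2^{-j\alpha}$. Put $\delta=2^{-j}$, $N=\delta^{-d}$ and $\varepsilon=\delta^\alpha$. It suffices to bound the integral by $CN\varepsilon$.

Divide $\mathcal X$ into $N$ *cells* $Q$ of side $\delta$. Let $P_Q$ be the Taylor polynomial of $h$ at the centre $x_Q$ of $Q$. By (2) and the equivalence of norms on polynomials, the hypothesis of Lemma 5.2 holds on $Q$ with $P_Q$ and
$$\varepsilon_Q=C\Big(\varepsilon+\Big(\frac1{|Q|}\int_Q|g-h|^2\Big)^{1/2}\Big)\ge\varepsilon.$$
Let $S_Q$ be the corresponding value of $S$. We have
$$\sum_Q\varepsilon_Q^2\le CN\varepsilon^2,\qquad S_Q\le\delta^d/\varepsilon. \tag{7}$$

Applying Lemma 5.2 with $b=\eta$ would lose an unbounded factor. We first show that, for most cells, $b$ can be taken comparable to $S_Q$.

**Step 1: a lower bound for the density.** Put $a=(\alpha+1)d$ and let $k_0$ be a large constant. For each $k\ge k_0$, with $A=2^k$, we construct a set $E_k\subset\mathbb R$ and a family $\mathcal B_k$ of cells such that
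$$|E_k|\le CN\varepsilon A^{-1/2},\qquad\#\mathcal B_k\le CNA^{-1/(2D)}, \tag{8}$$
$$\rho_h\vee\eta\ge cA^{-a}S_Q\quad\text{a.e. on }g(Q)\setminus E_k,\quad\text{for every }Q\notin\mathcal B_k. \tag{9}$$

If $k>j$, take both empty. Then (9) holds because $S_Q\le\delta^{d-\alpha}\le A^a$.

Let $k\le j$. Group the cells into $N/A^d$ cubes $R$ of side $A\delta$. Let $E_k$ be the set of points within $3\sqrt A\,\varepsilon$ of $\min_Rh$ or $\max_Rh$ for some $R$. It satisfies (8).

Put into $\mathcal B_k$ the cells with $\varepsilon_Q>\sqrt A\,\varepsilon$. By (7), there are at most $CN/A$ of them. On the other cells, $|g-h|\le2\sqrt A\,\varepsilon$. Now fix $R$ and let $G=\max_R|\nabla h|$.

*First case: $G\delta\le A^{\alpha+1}\varepsilon$.* For a remaining cell $Q\subset R$, every point of $g(Q)\setminus E_k$ lies in $h(R)$, at distance at least $\varepsilon$ from its endpoints. At almost every such point, Lemma 5.3 and (7) give
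$$\rho_h\ge c\,\varepsilon^{d-1}\big(\delta/(A^{\alpha+1}\varepsilon)\big)^d\ge cA^{-a}S_Q.$$

*Second case: $G\delta>A^{\alpha+1}\varepsilon$.* By (2), the Taylor polynomial $P_R$ of $h$ on $R$ satisfies $|\nabla(h-P_R)|\le CG/A^2$. Put $r=10\sqrt d$. Markov's inequality gives
$$|\nabla h(x)-\nabla h(x')|\le CG/A\qquad(x,x'\in R,\ |x-x'|\le r\delta). \tag{10}$$

Add to $\mathcal B_k$ the cells of $R$ whose centre is within $r\delta$ of $\partial R$. Their proportion is at most $C/A$. Add also those with $|\nabla h(x_Q)|\le GA^{-1/2}$. On these cells $|\nabla P_R|\le CGA^{-1/2}$, whereas some partial derivative of $P_R$ has sup-norm at least $cG$ on $R$. By (3), their proportion is at most $CA^{-1/(2D)}$. This proves (8).

For a remaining cell, write $\nabla h(x_Q)=\gamma e$ with $|e|=1$. Then $\gamma>GA^{-1/2}$ and $\gamma\delta>A^{\alpha+1/2}\varepsilon$. If $k_0$ is large, (10) gives $|\nabla h-\gamma e|\le\gamma/4$ on the ball of radius $r\delta$ about $x_Q$, and (2) then gives $\partial_eP_Q\ge\gamma/2$ on $Q$. Integrating along lines parallel to $e$, we obtain
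$$S_Q\le C\delta^{d-1}/\gamma.$$

Moreover, $\pm(h(x_Q\pm r\delta e)-h(x_Q))\ge7\sqrt d\,\gamma\delta$, while $|g-h(x_Q)|\le2\sqrt d\,\gamma\delta$ on $Q$. So Lemma 5.3 applies on $g(Q)$ with $t=\gamma\delta$, and gives
$$\rho_h\ge c\,(\gamma/G)^d\,\delta^{d-1}/\gamma\ge cA^{-d/2}S_Q.$$
This proves (9).

**Step 2: summing over cells.** Let $k(Q)$ be the smallest $k\ge k_0$ such that $Q\notin\mathcal B_i$ for all $i\ge k$. Put $\bar E_k=\bigcup_{i\ge k}E_i$ and $s=1/(16aD)$. By (8),
$$|\bar E_k|\le CN\varepsilon2^{-k/2},\qquad\sum_Q2^{4as\,k(Q)}\le CN. \tag{11}$$

Let $\Delta=(\ell_g-\ell_h)_+$. Fix $k\ge k_0$, and put $b_Q=c\,2^{-a\max(k,k(Q))}S_Q$ with $c$ as in (9). The density $\rho_{g,Q}$ vanishes outside $g(Q)$. Hence, a.e. outside $\bar E_k$,
$$e^\Delta-1\le\frac{(\rho_g-\rho_h)_+}{\rho_h\vee\eta}\le\sum_Q\frac{(\rho_{g,Q}-\rho_{h,Q})_+}{\rho_{h,Q}\vee b_Q}.$$
Apply $\psi$, which is subadditive, and then Lemma 5.2. The Cauchy–Schwarz inequality, (7) and (11) give
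$$\int_{\bar E_k^c}(e^{s\Delta}-1)\le C\sum_Q\varepsilon_Q2^{2as(k+k(Q))}\le C2^{2ask}N\varepsilon. \tag{12}$$

**Step 3: the exceptional values.** We have $(e^{s\Delta/2}-1)^2\le e^{s\Delta}-1$. By the Cauchy–Schwarz inequality, (11) and (12),
$$\int_{\bar E_k\setminus\bar E_{k+1}}(e^{s\Delta/2}-1)\le CN\varepsilon\,2^{k(as-1/4)}.$$
These bounds are summable, and $\bar E_k$ is empty for $k>j$. Adding (12) at $k=k_0$ gives $\int(e^{s\Delta/2}-1)\le CN\varepsilon$. Exchanging $g$ and $h$ proves the theorem with $s_0=s/2$. □

### 5.3 Proofs of the upper bounds

*Theorem 4.1(a).* For $0\le j\le J_n$, let $\mathcal W_j$ consist of the functions
$$\ell_g-\ell_{\pi_{j-1}g}\quad(g\in\mathcal N_j),\qquad\ell_{h_k}-\ell_{\pi_jh_k}\quad(k\le\exp(2^{jd})),$$
where $\pi_{-1}=\pi_0$. By Theorem 3.1, Lemma 5.4 applies with $v\le C2^{-jd\kappa}$ and $H\le C2^{jd}$. For $j\le J_n$ we have $2^{jd}/n\le C2^{jd(1-\kappa)/2}/\sqrt n$. Therefore
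$$\max_{w\in\mathcal W_j}|(\mathbb Q_n-\mathbb Q)w|\le\frac{C2^{jd(1-\kappa)/2}}{\sqrt n}+\Xi_j. \tag{13}$$
Since $\kappa>0$ and $J_n\le C\log(2n)$, the sum $\Xi=\sum_{j\le J_n}\Xi_j$ satisfies $\mathbb E\,\Xi\le C/\sqrt n$.

By successive projections, $\ell_{\widetilde h_k}-\ell_{g_0}$ is a sum of at most two elements of each $\mathcal W_j$, $j\le j(k)$. If $\widetilde h_k\ne h_k$, then $j(k)=J_n$ and
$$\mathbb Q|\ell_{\widetilde h_k}-\ell_{h_k}|\le C2^{-J_nd\kappa}\le C2^{J_nd(1-\kappa)/2}/\sqrt n.$$
For $C_1$ large, it follows that, simultaneously for all $k$,
$$\big|-\mathbb Q_n\ell_{\widetilde h_k}+(\mathbb Q_n-\mathbb Q)\ell_{g_0}-\mathcal R(h_k)\big|\le\operatorname{pen}(k)+\Xi.$$
The definition of $\widehat k$ then gives $\mathcal R(h_{\widehat k})\le\mathcal R(h_k)+2\operatorname{pen}(k)+2\Xi$. Take expectations. □

*Theorem 2.1(a).* The excess risk of (1) is at most
$$2\max_\theta\mathbb Q|\ell_{h_\theta}-\ell_{g_\theta}|+2\max_{g\in\mathcal N_{J_n}}|(\mathbb Q_n-\mathbb Q)(\ell_g-\ell_{g_0})|.$$
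For every $\theta$, we have $\|h_\theta-g_\theta\|_2\le2^{-J_n\alpha}+\zeta_m$. By Theorem 3.1 and Lemma 5.4, the first term is at most $C(2^{-J_n\alpha}+\zeta_m)^{\kappa d/\alpha}$. By Lemma 5.5 and Jensen's inequality, its expectation is at most $C(n^{-\kappa/(1+\kappa)}+m^{-\kappa})$.

For the second term, use (13) with only the functions $\ell_g-\ell_{\pi_{j-1}g}$. Its expectation is at most
$$\frac C{\sqrt n}\sum_{j=0}^{J_n}2^{jd(1-\kappa)/2}.$$
This has order $n^{-\kappa/(1+\kappa)}$ if $\kappa<1$, order $n^{-1/2}\log(2n)$ if $\kappa=1$, and order $n^{-1/2}$ if $\kappa>1$. □

### 5.4 Proof of Proposition 3.1

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$.

**A staircase.** Put $\delta=2^{-J-1}$ and
$$Z=\sum_{j=1}^J2^{j(1-d/\alpha)},\qquad\lambda_j=2^{-jd/\alpha}/Z.$$
Since $\alpha\ne d$, we have $\varepsilon N\le CZ^{-\alpha}$, and hence
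$$\varepsilon N2^{-jd}\le C\lambda_j^\alpha. \tag{14}$$

Place closed intervals $T_\omega$ of length $\delta$, for $\omega\in\{0,1\}^J$, in lexicographic order. Between consecutive words that first differ at position $j$, leave a gap of length $\lambda_j$. There are $2^{j-1}$ such gaps, so the intervals and gaps exactly fill $[0,1]$.

Let $v=\varepsilon\sum_j\omega_j2^{(J-j)d}$ on $T_\omega$. Join consecutive values by rescaled copies of $\chi$, and put $v=0$ on $(-\infty,0]$. Across a gap of level $j$, the increase of $v$ lies in $(0,\varepsilon N2^{-jd}]$. By (14), the Hölder norm of $v$ on each closed gap is at most $C$.

If $x\in T_\omega$ and $x'\in T_{\omega'}$, where the words first differ at $j$, then
$$|v(x)-v(x')|\le2\varepsilon N2^{-jd}\le C|x-x'|^\alpha.$$
All derivatives of $v$ vanish on the $T_\omega$. The triangle inequality now shows that the Hölder norm of $v$ on $[-1,1]$ is at most $C$.

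**The simulators.** On the $N$ cubes $T=T_{\omega^1}\times\dots\times T_{\omega^d}$, the function $\frac14+\sum_i2^{i-1}v(z_i)$ is constant. By uniqueness of binary expansions, its values $y_T$ are the distinct numbers $\frac14+k\varepsilon$, $0\le k<N$.

Let $\phi(z)=\frac12\prod_i\exp(-1/(z_i(1-z_i)))$ on $(0,1)^d$, extended by zero. Let $z_T$ be the lower corner of $T$. Define
$$H^\sigma(z)=\frac14+\sum_{i=1}^d2^{i-1}v(z_i)+\varepsilon\sum_T\sigma_T\,\phi\Big(\frac{z-z_T}\delta\Big),$$
$$h^\sigma(x)=\chi(4x_1)-\chi(4x_1-1)\big(1-H^\sigma(2x_1-1,x_2,\dots,x_d)\big).$$
We have $0<H^\sigma<3/4$, so $0\le h^\sigma\le1$. The bumps have disjoint supports and $\varepsilon\le C\delta^\alpha$. Thus $h^\sigma$ has Hölder norm at most some $L_0(d,\alpha)$.

The boxes $Q$ are the preimages of the cubes $T$ under $x\mapsto(2x_1-1,x_2,\dots,x_d)$, and we index $\sigma$ and $y$ by them. They have volume $2^{-d-1}/N$. Property (i) is clear.

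**The densities.** We have $\partial_1h^\sigma>0$ for $0<x_1<1/4$ and $\partial_1h^\sigma<0$ for $1/4<x_1<1/2$. For $x_1>1/2$, the gradient is nonzero a.e., because $v'>0$ in the gaps and $\nabla\phi\ne0$ a.e. on $(0,1)^d$. So the output law is absolutely continuous.

The complement of the boxes contributes a density $\rho^0$ that does not depend on $\sigma$. The slab $x_1<1/4$ alone gives $\rho^0\ge\eta_0:=1/(4\|\chi'\|_\infty)$ on $[0,1]$.

Let $\xi$ be the density of $\phi(\mathbf X)$. According to its sign, the box $Q$ contributes
$$\xi_Q^\pm(y)=\frac{|Q|}\varepsilon\,\xi\Big(\pm\frac{y-y_Q}\varepsilon\Big),\qquad\text{supported in }I_Q^\pm=y_Q\pm(0,\varepsilon/2).$$
This gives (ii), with $\ell^0=\log\rho^0$ and $w_Q^\pm=\log(1+\xi_Q^\pm/\rho^0)$.

Since $\int\rho^0\le1$, at least $N/2$ boxes satisfy $\int_{I_Q^+\cup I_Q^-}\rho^0\le2/N$. Fix $t>0$ with $|\{\xi\ge t\}|\ge t$. For such a box, $\xi_Q^\pm\ge t|Q|/\varepsilon$ on a subset of $I_Q^\pm$ of measure at least $t\varepsilon$. Also, $\rho^0>4/(tN\varepsilon)$ only on a subset of $I_Q^\pm$ of measure at most $t\varepsilon/2$. Therefore
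$$a_Q^\pm\ge\tfrac12t\varepsilon\log(1+2^{-d-3}t^2),$$
which is (iii). □

### 5.5 Proofs of the lower bounds

We use Proposition 3.1. Put $F=\frac12(N\varepsilon)^{-1/q}$, so that
$$cN^{-\kappa}\le FN\varepsilon\le\tfrac12N^{-\kappa}. \tag{15}$$
If $0\le u\le F$ and $u$ vanishes outside the intervals $I_Q^\pm$, then
$$f_u=u+4\Big(1-\int u\Big)\mathbf 1_{[3/4,1]}$$
is a density with $\|f_u\|_q\le5$, and $f_u\ge2$ on $[3/4,1]$. Under $f_u$, up to a term that does not depend on $\theta$,
$$\mathcal R(h^\theta)=-\sum_Q\int u\,w_Q^{\theta_Q}. \tag{16}$$

*Theorem 4.1(b).* Take $M=\max(1,\lfloor\Lambda_K\rfloor)$ if $\kappa<1$, and $M=1$ otherwise. Then $2^M\le K$ and $M^{1+\kappa}\le n$. Choose the smallest $J\ge1$ with $N\ge2M$, and select $M$ useful boxes.

The list consists of the simulators $h^\theta$ whose signs are free on these boxes and positive on the others. We repeat entries to reach length $K$. Put
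$$\tau=\tfrac12\sqrt{M^{1+\kappa}/n}\le\tfrac12.$$
For $\sigma\in\{\pm1\}^M$, define
$$u_\sigma=\frac F2\,\frac{c_0\varepsilon}{a_Q^\pm}\,(1\pm\tau\sigma_Q)\quad\text{on }I_Q^\pm$$
for the selected boxes, and $u_\sigma=0$ elsewhere. By (16), the excess risk of $h^\theta$ under $f_{u_\sigma}$ is exactly
$$c_0F\varepsilon\tau\ \#\{Q\text{ selected}:\theta_Q\ne\sigma_Q\}.$$

Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. The two affected intervals contribute at most $C\tau^2F\varepsilon$ to $\chi^2(f_{u_{\sigma'}},f_{u_\sigma})$. The interval $[3/4,1]$ contributes at most $C(\tau F\varepsilon)^2$. By (15), this divergence is at most $C/n$, so the divergence between the laws of the two samples is at most $C$.

Assouad's lemma [14, Theorem 2.12] shows that every rule makes at least $cM$ sign errors in expectation, for some $\sigma$. Its excess risk is then at least
$$cMF\varepsilon\tau\ge c\,\tau M^{-\kappa}\ge c\sqrt{M^{1-\kappa}/n}.\qquad\square$$

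*Theorem 2.1(b).* Theorem 4.1(b), with $K$ large, gives the terms in $n$ for known simulators. It remains to obtain $m^{-\kappa}$.

Choose the smallest $J\ge1$ with $N\ge2m$. Take $u=F$ on all the $I_Q^+$ and $u=0$ elsewhere. Let $\Theta=\{\pm1\}^N$, draw $\sigma$ uniformly from $\Theta$, and set $h_\theta=h^{\theta\sigma}$, where the product is coordinatewise. By (16), the excess risk of $\widehat\theta$ is
$$F\sum_Qa_Q^+\,\mathbf 1\{\widehat\theta_Q\ne\sigma_Q\}.$$

A given box contains no $\mathbf X_j$ with probability at least $1-m/N\ge1/2$. On that event, property (i) shows that $\sigma_Q$ is still uniform given all the observations. Hence $\mathbb P(\widehat\theta_Q\ne\sigma_Q)\ge1/4$. Summing over the useful boxes, the expected excess risk is at least $c_0FN\varepsilon/8\ge c\,m^{-\kappa}$. □
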